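# Communication complexity of distributed constrained convex optimization over a finite pool of recognizable connected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an average of smooth convex private functions under convex inequality constraints known to all agents. The network switches in an arbitrary order among $m$ symmetric weight matrices with connected graphs and inverse spectral gaps at most $\chi_1,\dots,\chi_m$. The agents are assumed to recognize a matrix that they have met before. Let $H$ be the least $\tau\ge1$ such that $\sum_{\chi_j>\tau}\chi_j\le\tau^2$. Under Slater's condition, an exact-penalty proximal-gradient method with one vector per message reaches mean accuracy $\epsilon$ in $O(H/\sqrt\epsilon)$ communication rounds. For strongly convex problems with condition number $\kappa$, it needs $O(H\sqrt\kappa\log(1/\epsilon))$ rounds. For every list of gaps with $H\ge18$, we prove matching lower bounds for deterministic first-order methods in high dimension, with unrestricted messages. For equal gaps, $H=\min\{\chi,\sqrt{m\chi}\}$, which joins the known factors $\sqrt\chi$ for fixed networks and $\chi$ for arbitrarily varying ones. We also give weaker upper bounds without recognition, and show that joint connectivity of the pool is not enough.

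2020 *Mathematics subject classification*: 90C25.

*Keywords and phrases*: distributed algorithm, switching network, proximal-gradient method, exact penalty, lower bound.

## 1. Introduction

Sensor arrays, vehicle fleets and computing clusters consist of agents that hold different parts of one decision problem and can talk only to their neighbours. The number of communication rounds is often the main cost of solving the problem. The links may change with time, but they frequently do so by reusing a limited set of configurations, as in a radio schedule or a reconfigurable switch. Switching among finitely many graphs is a classical model of such systems [7].

For smooth strongly convex objectives, two extreme cases are understood. Let $\chi$ be the condition number of the network and $\kappa$ that of the objective. On a fixed network, the optimal number of rounds has order $\sqrt\chi\sqrt\kappa\log(1/\epsilon)$, by Scaman et al. [14]. On an arbitrarily varying network it has order $\chi\sqrt\kappa\log(1/\epsilon)$, by Kovalev et al. [8]. Metelev et al. [11] showed that changing two edges per round is enough to prevent acceleration in $\chi$. Acceleration is known when all the graphs share a connected subgraph [12], and under certain probabilistic models [6, 11]. Recently, Dvinskikh et al. [5] obtained it when the changes are small, or are detected and well separated in time. None of these results improves on the factor $\chi$ for two unrelated graphs that alternate in an arbitrary pattern.

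For problems with common inequality constraints, Li et al. [10] combined an exact penalty with the multi-step consensus of Chen and Ozdaglar [3], and reported an error of order $1/\sqrt{\mathcal K}$ after $\mathcal K$ rounds. Their simulations draw the weight matrices from a pool of 20 connected graphs, but their analysis does not use the finiteness of the pool. This suggests asking how the optimal cost depends on the size and composition of the pool.

In this paper, we answer this question up to absolute constants, for symmetric connected matrices that the agents can recognize. The optimal network factor is
$$
H=\min\Big\{\tau\ge1:\ \sum_{j:\,\chi_j>\tau}\chi_j\le\tau^2\Big\}.\tag{1.1}
$$
Theorem 4.6 gives the upper bound for every switching order. Theorem 4.10 gives the lower bound, for $H\ge18$ and deterministic first-order methods in high dimension. If all $\chi_j$ equal $\chi$, then $H=\min\{\chi,\sqrt{m\chi}\}$. Thus a pool of bounded size permits full acceleration however fast it switches, and about $\chi$ different matrices are needed to remove acceleration entirely. Waiting for the most frequent matrix would give only $m\sqrt\chi$.

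The upper bound comes from a consensus scheme in which each matrix has its own accumulator, while all the accumulators act on one shared estimate. For $m=1$, its recursion is that of EXTRA [15] with a zero objective. The outer method combines Tseng's accelerated scheme [18] with gradient tracking, following ideas of Li and Lin [9] and Ye et al. [19]. We prove the version that we need. The lower bound uses the splitting of Nesterov's quadratic from [13, 14], and replaces the moving star centre of [8] by periodic families of cut vertices.

Section 2 fixes the notation, and Section 3 states the problem and the algorithms. Section 4 proves the matching bounds. Section 5 examines the recognition and connectivity assumptions, and Section 6 concludes.

## 2. Preliminaries

**2.1. Notation and definitions.** An *array* $u=(u_1,\dots,u_N)$ assigns a vector of $\mathbb R^d$ to each of $N\ge2$ agents. We use the inner product $\langle u,v\rangle=N^{-1}\sum_i\langle u_i,v_i\rangle$ and its norm, and identify a vector with the corresponding constant array. The mean of $u$ is $\bar u=N^{-1}\sum_iu_i$, and its deviation is $\tilde u=u-\bar u$. Then
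$$
\|u\|^2=\|\bar u\|^2+\|\tilde u\|^2,\qquad \|\tilde u\|^2=\frac1{2N^2}\sum_{i,k}\|u_i-u_k\|^2.\tag{2.1}
$$
Matrices of order $N$ act on the agent index, and $\|u\|_Q^2=\langle u,Qu\rangle$. The *gap* of a symmetric stochastic matrix is one minus its second largest eigenvalue. A *time-respecting path* uses at most one link per round, in chronological order.

**2.2. Proximal operator and smooth functions.** For a convex function $h:\mathbb R^d\to\mathbb R$ and $\alpha>0$, let
$$
\mathrm{Prox}_h^\alpha\{x\}=\arg\min_z\Big\{h(z)+\frac\alpha2\|z-x\|^2\Big\}.
$$

**Proposition 2.1** (see [10, Proposition 2.1] and [13, Theorem 2.1.5]).

(i) *The map $\mathrm{Prox}_h^\alpha$ is nonexpansive, and $y=\mathrm{Prox}_h^\alpha\{x\}$ satisfies $\alpha(x-y)\in\partial h(y)$.*

(ii) *If $f$ is convex and $L$-smooth on $\mathbb R^d$, that is, its gradient is $L$-Lipschitz, then*
$$
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2.
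$$

## 3. Problem and algorithm

**3.1. Problem.** The agents solve
$$
\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x)\quad\text{such that}\quad g_l(x)\le0,\quad l=1,\dots,p.\tag{3.1}
$$
Only agent $i$ has access to $f_i$, while the constraints are public. For an array $u$, we write $\nabla f(u)=(\nabla f_i(u_i))_i$.

**Assumption 3.1.**

(a) *Each $f_i$ is convex and $L$-smooth, and each $g_l:\mathbb R^d\to\mathbb R$ is convex.*

(b) *There are $x^\circ$ and $\delta>0$ with $g_l(x^\circ)\le-\delta$ for all $l$.*

(c) *Problem (3.1) has a solution $x^*$ with $\|x^*\|\le R$, where $R>0$. Its value is $F^*$.*

**3.2. Exact penalty function approach.** As in [10], put
$$
P(x)=\max\{0,g_1(x),\dots,g_p(x)\},\qquad h=cP.
$$
Fix $\Lambda\ge(F(x^\circ)-F^*)/\delta$ and a positive $c\ge2\Lambda$. We assume that each agent can evaluate the proximal operator of $h$. The error is measured by $G(x)=F(x)+h(x)-F^*$.

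**Proposition 3.2.** *For every $x$, $G(x)\ge\max\{|F(x)-F^*|,\ cP(x)/2\}$. Also, $G(x^*)=0$.*

*Proof.* Slater's condition gives $\lambda\ge0$ such that $F^*\le F(x)+\sum_l\lambda_lg_l(x)$ for all $x$ [2, Proposition 5.3.1]. Taking $x=x^\circ$ shows that $\sum_l\lambda_l\le\Lambda$. Hence $F^*-F(x)\le\Lambda P(x)\le cP(x)/2$, and the claims follow. □

We call the outputs $\hat x_1,\dots,\hat x_N$ an *$\epsilon$-solution* if $N^{-1}\sum_iG(\hat x_i)\le\epsilon$. Their mean objective error is then at most $\epsilon$, and their mean constraint violation is at most $2\epsilon/c$.

**3.3. How to reach consensus over a pool.** In round $t$, distinct agents $i$ and $k$ are linked if $W(t)_{ik}>0$. Each agent knows its own row of $W(t)$.

**Assumption 3.3.**

(a) *(Finite pool) $W(t)=W_{\sigma(t)}$, where $W_1,\dots,W_m$ are symmetric stochastic matrices with nonnegative entries. The sequence of modes $\sigma(t)$ is arbitrary.*

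(b) *(Connectivity) The gap of $W_j$ is at least $1/\chi_j$, where $1\le\chi_j<\infty$.*

(c) *(Recognition) At the start of each round, every agent can tell which earlier rounds had the same mode.*

Condition (c) holds if a scheduler announces the mode. It also holds, with no extra communication, if for every $i$ the $i$th rows of $W_1,\dots,W_m$ are distinct. The agents need not know the whole matrices or the future modes. They do need the number $H$ of (1.1); an upper bound may be used throughout in its place. The minimum in (1.1) exists because the sum is nonincreasing and right-continuous in $\tau$.

Put $Q_j=(I-W_j)/2$, and number the rounds from the start of the call.

> **Algorithm 1: Consensus with one accumulator per mode**
>
> *Initialization:* Given an array $u$ and an integer $T\ge1$, set $v^{(0)}=u$ and the arrays $b_1=\dots=b_m=0$.
>
> *Iteration:* For $t=1,\dots,T$, with $j=\sigma(t)$, do
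> $$v^{(t)}=v^{(t-1)}-Q_j\big(v^{(t-1)}+b_j\big),\qquad b_j\leftarrow b_j+v^{(t)}.$$
>
> *Output:* $u^+=T^{-1}\sum_{t=1}^Tv^{(t)}$.

In each round, an agent broadcasts one vector of $\mathbb R^d$. It stores at most $\min\{m,T\}$ nonzero accumulators. We write $\mathrm{Mix}(u)$ for the result of four successive runs with $T=\lceil9H\rceil$. One call of Mix takes at most $40H$ rounds.

**3.4. Distributed proximal-gradient algorithm.** Set $A_0=0$, and define $a_k>0$ by $2La_k^2=A_k=A_{k-1}+a_k$. For a stage of $K$ iterations, let $\theta_k=a_k/A_k$ for $k\le K$, and let $\theta_{K+1}=0$. Then $\theta_1=1$, the $\theta_k$ decrease, and for $1\le k\le K$,
$$
\theta_ka_k=A_1=\frac1{2L},\qquad\theta_k^{-2}=2LA_k,\qquad A_k\ge\frac{k^2}{8L},\qquad A_{k+1}\le4A_k.\tag{3.2}
$$
The two inequalities hold because $\sqrt{A_k}-\sqrt{A_{k-1}}=a_k/(\sqrt{A_k}+\sqrt{A_{k-1}})$ lies between $\sqrt{A_1}/2$ and $\sqrt{A_1}$.

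Call a pair of arrays $(x,s)$ *consistent* if $s$ and $\nabla f(x)$ have the same mean.

> **Algorithm 2: One stage of the proximal-gradient method**
>
> *Initialization:* Given a consistent pair $(x,s)$, set $x^{(0)}=z^{(0)}=y^{(1)}=x$ and $s^{(1)}=s$.
>
> *Iteration:* For $k=1,\dots,K$, do
>
> 1. Proximal step:
> $$w^{(k)}=z^{(k-1)}-a_ks^{(k)},\qquad u_i^{(k)}=\mathrm{Prox}_h^{1/a_k}\{w_i^{(k)}\}.$$
> 2. Consensus step:
> $$z^{(k)}=\mathrm{Mix}(u^{(k)}),\qquad x^{(k)}=\mathrm{Mix}\big((1-\theta_k)x^{(k-1)}+\theta_ku^{(k)}\big).$$
> 3. Tracking step:
> $$y^{(k+1)}=(1-\theta_{k+1})x^{(k)}+\theta_{k+1}z^{(k)},$$
> $$s^{(k+1)}=\mathrm{Mix}\big(s^{(k)}+\nabla f(y^{(k+1)})-\nabla f(y^{(k)})\big).$$
>
> *Output:* $(x^+,s^+)=(x^{(K)},s^{(K+1)})$.

After the last stage, agent $i$ reports
$$
\hat x_i=\mathrm{Prox}_h^{2L}\{x_i^+-s_i^+/(2L)\}.\tag{3.3}
$$

## 4. Main results

We begin with the estimate on which the upper bound rests.

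**Proposition 4.1.** *Let Assumption 3.3 hold, and let $S$ be the set of modes that occur during a run of Algorithm 1. Then $u^+$ has mean $\bar u$, and*
$$
\|u^+-\bar u\|\le\frac1T\Big(2\sum_{j\in S}\chi_j\Big)^{1/2}\|u-\bar u\|.\tag{4.1}
$$
*For $T\ge9H$, the factor is at most $1/2$. Thus* Mix *preserves the mean and multiplies the norm of the deviation by at most $1/16$.*

*Proof.* The algorithm is linear, preserves the mean of $v^{(t)}$ and returns a constant input unchanged. We may therefore assume that $\bar u=0$. All the arrays $v^{(t)}$ and $b_j$ then have mean zero.

Let $E_t=\|v^{(t)}\|^2+\sum_j\|b_j\|_{Q_j}^2$, evaluated after round $t$. For this round, write $Q=Q_{\sigma(t)}$, $v=v^{(t-1)}$ and $v'=v^{(t)}$. Let $b$ be the old value of $b_{\sigma(t)}$, and put $\Delta=v-v'=Q(v+b)$. Then
$$
\|v\|^2-\|v'\|^2=2\langle v',Qv\rangle+2\langle v',Qb\rangle+\|\Delta\|^2,
$$
$$
\|b+v'\|_Q^2-\|b\|_Q^2=2\langle v',Qb\rangle+\|v'\|_Q^2.
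$$
The other accumulators do not change. Subtracting, and using $0\preceq Q\preceq I$, gives
$$
E_{t-1}-E_t=\|v\|_Q^2+\|\Delta\|^2-\|\Delta\|_Q^2\ge0.
$$
Hence $E_T\le\|u\|^2$, whatever the order of the modes.

Each $v^{(t)}$ is added to exactly one accumulator, so $Tu^+=\sum_{j\in S}b_j$. By Assumption 3.3(b) and the Cauchy–Schwarz inequality,
$$
T\|u^+\|\le\sum_{j\in S}\sqrt{2\chi_j}\,\|b_j\|_{Q_j}\le\Big(2\sum_{j\in S}\chi_j\Big)^{1/2}E_T^{1/2}.
$$
This proves (4.1). Since $|S|\le T$, definition (1.1) gives $\sum_{j\in S}\chi_j\le H^2+HT$. For $T\ge9H$, we have $2(H^2+HT)/T^2\le20/81<1/4$. □

**Remark 4.2.** Only the modes met during the run enter (4.1). Suppose that all gaps are at least $1/\chi$, and that changes are detected and are at least $\tau$ rounds apart. Treating each constant stretch as a new mode gives $|S|\le T/\tau+2$. The deviation is then halved in $O(\sqrt\chi+\chi/\tau)$ rounds, which is the order obtained in [5, Theorem 3.3]. That bound is of order $\chi$ when $\tau=1$, whereas (4.1) still gives $\sqrt{m\chi}$ for a pool of size $m$.

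We turn to Algorithm 2. Since Mix preserves means, $s^{(k)}$ and $\nabla f(y^{(k)})$ have the same mean for every $k$. In particular, $(x^+,s^+)$ is consistent. Define
$$
e_k=(1-\theta_k)\|\tilde x^{(k-1)}\|+\theta_k\|\tilde z^{(k-1)}\|+\frac{\|\tilde s^{(k)}\|}{2L},
$$
$$
U_k=\|y^{(k)}-\bar x^{(k)}\|,\qquad V_k=\frac1L\|\nabla f(y^{(k+1)})-\nabla f(\bar x^{(k)})\|.
$$
By (3.2), for $1\le k\le K$,
$$
\|\tilde y^{(k)}\|\le e_k,\qquad(1-\theta_k)\|\tilde x^{(k-1)}\|+\theta_k\|\tilde w^{(k)}\|\le e_k.\tag{4.2}
$$

**Lemma 4.3.** *For $1\le k\le K$, we have $\|\tilde x^{(k)}\|^2\le e_k^2/256$ and*
$$
e_{k+1}^2\le\frac{18e_k^2+U_k^2+V_k^2}{256}.
$$

*Proof.* All agents apply the same nonexpansive map, so (2.1) gives $\|\tilde u^{(k)}\|\le\|\tilde w^{(k)}\|$. By (4.2) and Proposition 4.1, both $\|\tilde x^{(k)}\|$ and $\theta_{k+1}\|\tilde z^{(k)}\|$ are at most $e_k/16$.

Next, $\|\nabla f(y^{(k+1)})-\nabla f(y^{(k)})\|\le L(U_k+V_k)$, so
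$$
\frac{\|\tilde s^{(k+1)}\|}{2L}\le\frac1{16}\Big(e_k+\frac{U_k+V_k}2\Big).
$$
Thus $16e_{k+1}\le3e_k+(U_k+V_k)/2$. Squaring gives the result. □

**Lemma 4.4.** *Let $G_k=G(\bar x^{(k)})$ and $r_k=\|\bar z^{(k)}-x^*\|$. For $1\le k\le K$,*
$$
A_kG_k+\frac{r_k^2}2+\frac L2\big(A_kU_k^2+A_{k-1}V_{k-1}^2\big)\le A_{k-1}G_{k-1}+\frac{r_{k-1}^2}2+\frac32LA_ke_k^2.
$$

*Proof.* The affine function
$$
\phi(x)=\frac1N\sum_i\big[f_i(y_i^{(k)})+\langle\nabla f_i(y_i^{(k)}),x-y_i^{(k)}\rangle\big]
$$
has gradient $\bar s^{(k)}$. Proposition 2.1(ii) gives
$$
F(\bar x^{(k)})\le\phi(\bar x^{(k)})+\frac L2U_k^2,\qquad\phi(\bar x^{(k-1)})\le F(\bar x^{(k-1)})-\frac L2V_{k-1}^2,\qquad\phi(x^*)\le F^*.
$$
Since $\bar x^{(k)}=(1-\theta_k)\bar x^{(k-1)}+\theta_k\bar z^{(k)}$ and $h(x^*)=0$, convexity of $\phi+h$ yields
$$
A_kG_k\le A_{k-1}G_{k-1}+\frac L2\big(A_kU_k^2-A_{k-1}V_{k-1}^2\big)+a_k\big[(\phi+h)(\bar z^{(k)})-(\phi+h)(x^*)\big].\tag{4.3}
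$$

Omit the superscript $k$ on $u$ and $w$. Proposition 2.1(i) gives
$$
a_k[h(u_i)-h(x^*)]\le\langle w_i-u_i,u_i-x^*\rangle.
$$
Average over $i$, and use Jensen's inequality and $\bar u=\bar z^{(k)}$, to obtain
$$
a_k[h(\bar z^{(k)})-h(x^*)]\le\langle\bar w-\bar z^{(k)},\bar z^{(k)}-x^*\rangle+\langle\tilde w-\tilde u,\tilde u\rangle.
$$
The last term is at most $\|\tilde w\|^2/4\le LA_ke_k^2/2$, by (3.2) and (4.2). As $\bar w=\bar z^{(k-1)}-a_k\bar s^{(k)}$, the last term of (4.3) is therefore at most
$$
\frac12\big(r_{k-1}^2-r_k^2-\|\bar z^{(k)}-\bar z^{(k-1)}\|^2\big)+\frac12LA_ke_k^2.
$$
Finally, $U_k^2=\theta_k^2\|\bar z^{(k)}-\bar z^{(k-1)}\|^2+\|\tilde y^{(k)}\|^2$. Hence
$$
\frac12\|\bar z^{(k)}-\bar z^{(k-1)}\|^2\ge LA_k(U_k^2-e_k^2).
$$
Substitution in (4.3) completes the proof. □

For a consistent pair, put
$$
e(x,s)=\|\tilde x\|+\frac{\|\tilde s\|}{2L},\qquad\Psi(x,s)=\|\bar x-x^*\|^2+3e(x,s)^2.
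$$
Note that $e_1=e(x,s)$ and $e_{K+1}=e(x^+,s^+)$.

**Proposition 4.5.** *With $\Psi=\Psi(x,s)$, one stage gives*
$$
G(\bar x^+)\le\frac{4L\Psi}{K^2},\qquad e(x^+,s^+)^2\le\frac{\Psi}{2K^2},\qquad\frac1N\sum_iG(\hat x_i)\le\frac{5L\Psi}{K^2}.
$$

*Proof.* Let
$$
\mathcal E=L\sum_{k=1}^KA_ke_k^2,\qquad\mathcal S=L\sum_{k=1}^K\big(A_kU_k^2+A_{k-1}V_{k-1}^2\big).
$$
Lemma 4.3 and (3.2) give $\mathcal E\le e_1^2/2+9\mathcal E/32+\mathcal S/64$, so $\mathcal E\le e_1^2+\mathcal S/32$. Summing Lemma 4.4 gives $A_KG_K+\mathcal S/2\le r_0^2/2+3\mathcal E/2$. Consequently,
$$
A_KG_K+\mathcal S/4\le\Psi/2.
$$
This proves the first bound. Since $G_K\ge0$, it also gives $\mathcal S\le2\Psi$ and $\mathcal E\le\Psi/2$. Thus $e_K^2\le4\Psi/K^2$ and $U_K^2\le16\Psi/K^2$. Moreover, $V_K^2\le\|\tilde x^{(K)}\|^2\le e_K^2$. Lemma 4.3 now gives $e_{K+1}^2\le92\Psi/(256K^2)$, which proves the second bound.

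For the third, write $v=\bar x^+$. Strong convexity of the subproblem in (3.3) gives
$$
h(\hat x_i)+\langle s_i^+,\hat x_i-v\rangle+L\|\hat x_i-v\|^2\le h(v)+L\|v-x_i^+\|^2.
$$
Add the upper bound for $F(\hat x_i)$ from Proposition 2.1(ii), and apply Young's inequality:
$$
G(\hat x_i)\le G(v)+L\|v-x_i^+\|^2+\frac1{2L}\|s_i^+-\nabla F(v)\|^2.
$$
Consistency implies that $\|\bar s^+-\nabla F(v)\|\le L\|\tilde x^+\|$. By (2.1), the mean of the right-hand side is at most $G(v)+2Le_{K+1}^2$. □

To initialize, let $\zeta=\|\nabla f(0)-\nabla F(0)\|$ and $q=\lceil\log_{16}(1+\zeta/(LR))\rceil$. Take $x=0$, and let $s$ be the result of applying Mix $q$ times to $\nabla f(0)$. An upper bound on $\zeta$ may be used in its place.

**Theorem 4.6.** *Suppose that Assumptions 3.1 and 3.3 hold. The following statements hold for every switching sequence.*

(i) *One stage with $K=\lceil\sqrt{10LR^2/\epsilon}\,\rceil$ gives an $\epsilon$-solution in at most $40H(q+3K)$ rounds.*

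(ii) *Let $F$ be $\mu$-strongly convex, $\kappa=L/\mu$ and $\epsilon<\mu R^2$. Then $\nu=\lceil\log_2(\mu R^2/\epsilon)\rceil$ successive stages with $K=\lceil\sqrt{20\kappa}\,\rceil$ give an $\epsilon$-solution in at most $40H(q+3\nu K)$ rounds.*

*Each agent evaluates $\nu K+1$ gradients and $\nu K+1$ proximal operators, with $\nu=1$ in case (i).*

*Proof.* The initial pair is consistent and has $e(x,s)\le R/2$, so $\Psi\le2R^2$. Each iteration calls Mix three times. Part (i) follows from Proposition 4.5.

In part (ii), $G$ is $\mu$-strongly convex, so $\|\bar x^+-x^*\|^2\le2G(\bar x^+)/\mu$. Each stage therefore multiplies $\Psi$ by at most $(8\kappa+3/2)/K^2\le1/2$. The last stage starts with $\Psi\le2^{2-\nu}R^2$, and its outputs have mean error at most $\mu R^22^{-\nu}\le\epsilon$. □

These counts do not involve $N$, $p$ or $c$. We now show that the factor $H$ is necessary.

A *chain of $r$ cliques* is given by integers $1=i_0<i_1<\dots<i_r=N$ and the intervals $I_l=\{i_{l-1},\dots,i_l\}$. Its matrix $W$ gives weight $1/(2|I_l|)$ to each pair of distinct agents in $I_l$. An agent lies in at most two intervals, so positive diagonal entries can be chosen to make $W$ stochastic. No link passes over a *cut vertex* $i_1,\dots,i_{r-1}$.

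**Lemma 4.7.** *The matrix of a chain of $r$ cliques has gap at least $1/(Nr)$.*

*Proof.* For $x\in\mathbb R^N$, let $v_l$ be the sum of the squared deviations of $(x_i)_{i\in I_l}$ from their mean. Then $x^T(I-W)x=\frac12\sum_lv_l$. Two entries in $I_l$ differ by at most $\sqrt{2v_l}$. Hence
$$
\sum_i(x_i-\bar x)^2\le\frac N4\big(\max_ix_i-\min_ix_i\big)^2\le\frac N4\Big(\sum_l\sqrt{2v_l}\Big)^2\le Nr\,x^T(I-W)x.\qquad\square
$$

For $N=3n$, call $\{1,\dots,n\}$ the *left group* and $\{2n+1,\dots,3n\}$ the *right group*. Divide time into consecutive *phases* of $D$ rounds. A network is *$D$-slow* if no time-respecting path within one phase leads from the left group to the right group.

**Proposition 4.8.** *Let $\chi_1,\dots,\chi_m\ge1$ have $H\ge18$, and put $n=\lfloor H/18\rfloor$. There is a periodic $n$-slow network on $3n$ agents that satisfies Assumption 3.3(a), (b).*

*Proof.* Put $\tau=H/2$ and $S=\{j:\chi_j>\tau\}$. By minimality of $H$, we have $\sum_{j\in S}\chi_j>\tau^2$. For $j\in S$, let $\pi_j$ be the largest power of two not exceeding $\max\{1,\tau^2/\chi_j\}$. Then
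$$
\frac1{\pi_j}\le\frac{2\chi_j}{\tau^2},\qquad\sum_{j\in S}\frac1{\pi_j}\ge\sum_{j\in S}\min\Big\{1,\frac{\chi_j}{\tau^2}\Big\}\ge1.
$$

We choose residue classes $C_j$ modulo $\pi_j$ that cover the integers, as in the proof of Kraft's inequality. Take the indices in order of increasing $\pi_j$. At each step, the uncovered set is a union of classes modulo $\pi_j$. Choose $C_j$ inside it if it is nonempty, and arbitrarily otherwise. If an integer remained uncovered, the chosen classes would be disjoint and have total density less than one. This is a contradiction.

Let $N=3n\le\tau/3$. For $j\in S$, let $W_j$ be the matrix of the chain whose cut vertices are $C_j\cap\{2,\dots,N-1\}$. It has at most $N/\pi_j+2$ cliques. By Lemma 4.7 and $\chi_j>\tau$, its inverse gap is at most
$$
\frac{N^2}{\pi_j}+2N\le\chi_j\Big(\frac{2N^2}{\tau^2}+\frac{2N}\tau\Big)\le\frac89\chi_j.
$$
For $j\notin S$, let every entry of $W_j$ be $1/N$. These modes are not used.

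In round $t=1,\dots,n$ of each phase, use a mode $j$ with $n+t\in C_j$. Then $n+t$ is a cut vertex in that round. By induction, a path from the left group lies in $\{1,\dots,n+t\}$ after round $t$. It therefore cannot reach the right group within the phase. □

By a *deterministic first-order method* we mean the following. Before each round, and before reporting its output, an agent may query the value and gradient of its own function at adaptively chosen points. Messages and local computations are unrestricted. The whole network sequence may be known in advance, so Assumption 3.3(c) holds.

**Lemma 4.9.** *Fix a $D$-slow network, $L>\mu\ge0$ and $R>0$. Consider a deterministic first-order method with $\mathcal K$ rounds and at most $M$ queries in total. Put $J=\lfloor\mathcal K/D\rfloor+1$, and suppose that $d\ge M+N+4J$. There is an instance satisfying Assumption 3.1, with $g_l\equiv-1$ and $\mu$-strongly convex quadratics $f_i$, on which every output satisfies*
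$$
G(\hat x_i)\ge\frac{LR^2}{192J^2}\quad\text{if }\mu=0,\qquad G(\hat x_i)\ge\frac{\mu R^2}4\exp\Big(-\frac{10J}{\sqrt{\kappa-1}}\Big)\quad\text{if }\mu>0.
$$

*Proof.* For orthonormal vectors $o_1,\dots,o_{4J}$ and a constant $\beta>0$, put
$$
\xi_0=\beta,\qquad\xi_l=\langle o_l,x\rangle,\qquad\psi_l(x)=(\xi_{l-1}-\xi_l)^2\quad(1\le l\le4J).
$$
Give every agent the term $\frac\mu2\|x\|^2$. Add $\frac{L-\mu}4\sum_{l\text{ odd}}\psi_l$ in the right group, and $\frac{L-\mu}4\sum_{l\text{ even}}\psi_l$ in the left group. Terms of equal parity involve disjoint coordinates, so each $f_i$ is $L$-smooth. Also,
$$
F(x)=\frac\mu2\|x\|^2+\frac{L-\mu}{12}\sum_{l=1}^{4J}\psi_l(x).
$$
Choose $\beta$ so that the minimizer $x^*$ in the span of the $o_l$ has norm $R$. This choice does not depend on the $o_l$.

The whole run lies within $J$ phases. Let batch $2j-1$ consist of the right group's queries in phase $j$, and batch $2j$ of the left group's queries in that phase. By slowness, batch $2j-1$ does not depend on the answers to batch $2j$. The answers to the middle agents do not involve the $o_l$. We can therefore simulate the batches in order.

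Before batch $l$, choose a unit vector $o_l$ orthogonal to $o_1,\dots,o_{l-1}$ and to all query points of earlier batches. Answer batch $l$ using only the terms with index at most $l$. After batch $2J$, choose the remaining orthonormal vectors orthogonal to all these query points and all the outputs. The dimension is large enough for these choices.

A query point of batch $l$ has $\xi_{l+1}=\xi_{l+2}=\dots=0$. The omitted terms $\psi_{l+2},\psi_{l+4},\dots$ of the querying agent thus vanish there, together with their gradients. Hence all the answers are correct for the final instance, and every output has $\xi_l=0$ for $l>2J$.

If $\mu=0$, then $F^*=0$ and $\beta^2=R^2/(4J)$. At an output, the Cauchy–Schwarz inequality gives $\sum_l\psi_l\ge\beta^2/(2J+1)\ge R^2/(16J^2)$. This proves the first bound.

If $\mu>0$, the coordinates of $x^*$ satisfy
$$
\xi_{l-1}+\xi_{l+1}=\Big(2+\frac6{\kappa-1}\Big)\xi_l,\qquad\xi_{4J+1}:=\xi_{4J}.
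$$
They are therefore proportional to $\cosh(\omega(4J+\frac12-l))$, where $2\cosh\omega=2+6/(\kappa-1)$. In particular, $\omega\le\sqrt{6/(\kappa-1)}$ and $\xi_{l+2J}\ge e^{-2J\omega}\xi_l>0$ for $1\le l\le2J$. It follows that
$$
\|\hat x_i-x^*\|^2\ge\sum_{l=2J+1}^{4J}\xi_l^2\ge\frac{R^2}2e^{-4J\omega}.
$$
Strong convexity and $4\sqrt6<10$ give the second bound. □

**Theorem 4.10.** *Let $\chi_1,\dots,\chi_m\ge1$ have $H\ge18$, and let $L>\mu\ge0$. There is a periodic network satisfying Assumption 3.3 with the following property. If a deterministic first-order method, in dimension as in Lemma 4.9, finds an $\epsilon$-solution of every instance satisfying Assumption 3.1 with $\mu$-strongly convex $f_i$, then*
$$
\mathcal K\ge\frac H{36}\Big(\sqrt{\frac{LR^2}{192\epsilon}}-1\Big)\quad\text{if }\mu=0,
$$
$$
\mathcal K\ge\frac H{36}\Big(\frac{\sqrt{\kappa-1}}{10}\ln\frac{\mu R^2}{4\epsilon}-1\Big)\quad\text{if }\mu>0.
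$$

*Proof.* Apply Lemma 4.9 to the network of Proposition 4.8. Here $D=\lfloor H/18\rfloor\ge H/36$, so $J\le36\mathcal K/H+1$. □

**Remark 4.11.** Since $q$ does not depend on $\epsilon$, Theorems 4.6 and 4.10 match up to absolute constants for all small $\epsilon$, with $\kappa\ge2$ in the strongly convex case. The lower bounds also hold for randomized *span methods*, in which an agent's queries and output lie in the span of the gradients that could have reached it. Indeed, for fixed $o_l$, induction shows that the queries and gradients of batch $l$ lie in the span of $o_1,\dots,o_l$.

## 5. The role of the assumptions

**5.1. Networks without recognition.** With long messages, dropping Assumption 3.3(c) costs at most a factor of order $\log N$. This follows from a switching analogue of the spectral diameter bound of Chung et al. [4].

**Proposition 5.1.** *Under Assumption 3.3(a), (b), any $\lceil9H\rceil(\lfloor\log_2N\rfloor+1)$ consecutive rounds contain a time-respecting path from each agent to every other agent.*

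*Proof.* For the given modes, $\lfloor\log_2N\rfloor+1$ runs of Algorithm 1 define a matrix $Z$. By Proposition 4.1, the spectral norm of $Z-N^{-1}\mathbf1\mathbf1^T$ is less than $1/N$. Every entry of $Z$ is therefore positive. The entry $Z_{ik}$ would be zero if there were no time-respecting path from $k$ to $i$. □

Agents who have identifiers and know $N$ can thus compute exact averages by flooding in $O(H\log N)$ rounds. These averages may replace Mix in Theorem 4.6.

With short messages, we can still keep the square root of $\chi$, at the price of a worse dependence on $m$. The method simulates Szegedy's walk [17] for a randomly chosen mode, using a synchronizer in the sense of Awerbuch [1].

**Theorem 5.2.** *Suppose that Assumptions 3.1 and 3.3(a), (b) hold. Suppose also that the agents know $m$ and $\chi=\max_j\chi_j$, can identify their neighbours, and share a random seed independent of the switching sequence. Then* Mix *can be replaced by a procedure that sends one vector and one bit in each direction per link and round, so that Theorem 4.6 holds for the expected error with $24m\lceil\sqrt{8\chi}\,\rceil$ in place of $40H$.*

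*Proof.* Put $\rho=\lceil\sqrt{8\chi}\,\rceil$. Draw $t_0$ uniformly from a window of $2m\rho$ rounds, and let $W=W(t_0)$. At time $t_0$, agent $i$ records its row of $W$. For the input array $u$, it creates a register $\alpha_{ik}=u_i$ for every $k$ with $W_{ik}>0$, allowing $k=i$. Its *reading* is $\sum_kW_{ik}\alpha_{ik}$.

Until the window ends, the agents perform the following operations, each at most once at each level $r=1,\dots,\rho$.

- The *swap* on a link $\{i,k\}$ of $W$ exchanges $\alpha_{ik}$ and $\alpha_{ki}$. It occurs in the first round from $t_0$ onwards in which the link is present and, if $r>1$, both ends have already made their reflections of level $r-1$.
- The *reflection* at $i$ replaces every $\alpha_{ik}$ by twice the reading minus $\alpha_{ik}$. It occurs as soon as all swaps of level $r$ at $i$ are complete.

To arrange a swap, each end sends its register and a readiness bit. Let $v_i^{(r)}$ be the reading of agent $i$ at its reflection of level $r$, or its final reading if that reflection never occurs. The output is $u^+=\rho^{-1}\sum_{r=1}^\rho v^{(r)}$.

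Every operation preserves both $\sum_{i,k}W_{ik}\alpha_{ik}$ and $\sum_{i,k}W_{ik}\|\alpha_{ik}-\bar u\|^2$. At each agent, operations occur in order of level. Thus $v^{(r)}$ is the array of readings obtained by performing only the executed operations of level at most $r$. By Jensen's inequality, $v^{(r)}$ has mean $\bar u$ and deviation of norm at most $\|\tilde u\|$. The same holds for $u^+$, even if the simulation is incomplete.

Suppose that the mode $\sigma(t_0)$ occurs at least $\rho$ times in the window from $t_0$ onwards. By induction, all operations of level $r$ are complete after its $r$th occurrence. Let $\alpha^{(r)}$ be the registers after level $r$, and put $v^{(0)}=u$. Then $\alpha_{ik}^{(r)}=2v_i^{(r)}-\alpha_{ki}^{(r-1)}$, and so
$$
v^{(1)}=Wu,\qquad v^{(r+1)}=2Wv^{(r)}-v^{(r-1)}.
$$
The component with eigenvalue $\cos\varphi\le1-1/\chi$, where $0<\varphi\le\pi$, is therefore multiplied by $\cos r\varphi$. Since
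$$
\Big|\sum_{r=1}^\rho\cos r\varphi\Big|\le\frac1{\sin(\varphi/2)}\le\sqrt{2\chi}\le\frac\rho2,
$$
the deviation is at least halved.

At most $m(\rho-1)$ choices of $t_0$ fail the occurrence condition. Hence $\mathbb E\|\tilde u^+\|^2\le\frac58\|\tilde u\|^2$. Twelve independent repetitions reduce the factor to $(5/8)^{12}<1/256$, and we use them as Mix.

Lemma 4.4 holds for every outcome, since the only property of Mix that it uses is preservation of the mean. Lemma 4.3 holds with expected squares, by the same proof and Minkowski's inequality. The remaining steps are linear in these squares and in $G$, so they hold in expectation. □

**Remark 5.3.** Some adaptation to the observed network is necessary, even for $m=2$; compare [16, Proposition 8]. Let $\Pi=N^{-1}\mathbf1\mathbf1^T$ and $\gamma=1-1/\chi>0$, and take the pool $\{\Pi,\ \Pi+\gamma(I-\Pi)\}$. Consider a mean-preserving scheme whose output is a fixed linear combination of products $W(t_r)\cdots W(t_1)u$, with $t_1<\dots<t_r\le T$.

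It multiplies the deviation by a multi-affine polynomial evaluated at a point of $\{0,\gamma\}^T$, and this polynomial equals one at $(1,\dots,1)$. Extrapolating one variable from $\{0,\gamma\}$ to $1$ increases the maximum modulus by a factor of at most $(2-\gamma)/\gamma$. Some switching sequence therefore leaves a factor of at least $((\chi-1)/(\chi+1))^T$. Such schemes cannot accelerate.

**5.2. Jointly connected pools.** The individual graphs are often allowed to be disconnected, provided that they are connected over blocks of rounds. Then logarithmically many matrices already remove almost all acceleration.

**Proposition 5.4.** *Let $k$ be an odd positive integer, $N=2^k+1$, $B=k+1$ and $\chi=NB^2$. There is a periodic network on $N$ agents, with a pool of $m=2k+1$ symmetric stochastic matrices, such that:*

(i) *the average matrix in each successive block of $B$ rounds has gap at least $1/\chi$;*

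(ii) *the network is $D$-slow with $D=\chi/(3B)$.*

*Proof.* Since $k$ is odd, $N=3n$ for an integer $n$. For $0\le l<k$ and $0\le r<2^{k-l}$, let
$$
I_{l,r}=\{r2^l+1,\dots,(r+1)2^l+1\}.
$$
For $a\in\{0,1\}$, let $W_{l,a}$ have a clique with weights $1/(2|I_{l,r}|)$ on each $I_{l,r}$ with $r\equiv a\pmod2$. The last matrix of the pool is that of the path, with weights $1/4$.

Associate a block of rounds with each edge $\{i,i+1\}$. For $l=0,\dots,k-1$, let $I_{l,r_l}$ be the interval containing this edge, and use $W_{l,a}$ with $a\not\equiv r_l\pmod2$. Then use the path.

The dyadic siblings of the $I_{l,r_l}$, together with $\{i,i+1\}$, form a chain of $B$ cliques. Each of these cliques occurs in the block, so Lemma 4.7 gives (i).

The first $k$ matrices of the block have no link between $\{1,\dots,i\}$ and its complement. A time-respecting path from this set therefore ends the block in $\{1,\dots,i+1\}$. Using the blocks $i=n,\dots,2n-1$ in each phase gives (ii), with $D=nB$. □

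By Lemma 4.9, no network factor of the form $\mathrm{poly}(m,B)\,\chi^a$ with $a<1$ is possible for deterministic first-order methods over all jointly connected pools.

## 6. Conclusion

For a finite pool of symmetric, connected and recognizable weight matrices, the number $H$ in (1.1) determines the worst-case communication cost of smooth convex optimization with common inequality constraints. The upper bound holds for every switching order and uses one vector per message. The matching lower bound holds for deterministic first-order methods in high dimension, even with a known periodic order and unlimited messages.

Without recognition, we obtained the factor $H\log N$ using long messages, and $m\sqrt\chi$ using short messages and shared randomness. We have not determined whether $O(H)$ is attainable with short messages in that setting, or whether one accumulator per mode is necessary.
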